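# WHAT RENORMALIZATION CAN MAKE A LEARNING ALGORITHM CHOOSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Arthur's learning algorithm an agent adds each payoff to the strength of the action that earned it, then rescales all strengths to a total $C$. This paper asks which long-run choices can be produced if that total may be reset, trial by trial, in any way at all. For two actions with arbitrary nonnegative payoff distributions the answer is exact. Treat each action as a lottery demanded by a consumer with logarithmic utility. The factors by which learning can multiply the prior odds between the actions fill the interval swept out by the ratio of the two demands, as their common price varies.

The paper also gives bounds for any number of actions and identifies the problems in which renormalization makes no difference. It shows that an endogenous total can square the odds achieved by the best fixed one, and can do no more. Finally, it determines exactly when the better of two actions can be learned with certainty.

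## INTRODUCTION

A model of learning has to say how heavily the past weighs against the next payoff. In the algorithm that Arthur (1990) calibrated against human subjects, a single step settles this: after each reinforcement, the strengths of all actions are rescaled to sum to $Ct^\nu$. His data gave $C=31.1$ and $\nu=0$, values at which the agent may settle permanently on an inferior action. He remarks in passing that $C$ could be made endogenous, so that the agent learns how fast to learn. Other familiar models are particular ways of doing this. In the basic model of Erev and Roth (1998) the total accumulates, and with forgetting it is also discounted.

Suppose, then, that we allow every way. Let the total depend on the whole history. Let it even be chosen by a designer who knows the payoff distributions and wants a particular action adopted. How much of the final choice can this designer control? Are there problems in which nothing can be controlled? And can sufficient patience always be made to deliver the better action?

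These questions do not seem to have been asked. The literature mainly studies whether a given sequence of step sizes, with bounded payoffs, reaches the optimum with probability one or nearly one.[1] Here I compute the probabilities themselves and optimize them over all rules. I place no bounds or moment conditions on payoffs, so that the jackpots Arthur invokes as a source of exploration are included.

Section 2 derives an identity for reweighted strengths and uses it to find the range of long-run choice. Section 3 compares endogenous totals with fixed ones. Section 4 asks when learning can be made certain, and what slow learning produces when it cannot. Proofs are in the appendix.

---

[1] Norman (1968) treats constant steps. Lamberton, Pagès and Tarrès (2004) and Lamberton and Pagès (2008) give sharp conditions for two actions with unit prizes. They imply that Arthur's optimality theorem for $\nu=1$ also requires $C$ to be at least the inferior action's chance of paying. Beggs (2005) and Hopkins and Posch (2005) treat the Erev–Roth model. Closest in generality are Oyarzun and Ruf (2014), who allow history-dependent steps and give sufficient conditions for optimality.

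## 2. THE ALGORITHM WITH ENDOGENOUS RENORMALIZATION

### A. The Algorithm

There are $N\ge2$ actions. Whenever action $j$ is taken it pays a fresh independent draw of a finite random variable $\Phi_j\ge0$, with mean $\phi_j\in(0,\infty]$. The agent starts with strictly positive choice probabilities $p_1=b$. At each time $t=1,2,\dots$:

1. A total $C_t>0$ is selected, and strengths are set to $S_t=C_tp_t$.
2. An action $j$ is drawn according to $p_t$, and pays $\Phi$.
3. The payoff is added to that action's strength. With $e_j$ the $j$th unit vector,

$$p_{t+1}=\frac{S_t+\Phi e_j}{C_t+\Phi}. \tag{1}$$

A *rule* is any way of selecting $C_t$ from the information $\mathcal F_t$ available before the $t$th draw. Write $L_i=P(p_t\to e_i)$ for the probability of locking in to action $i$, and call a rule *decisive* if $\sum_iL_i=1$. Every constant rule is decisive, as the appendix shows.

Define

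$$G_j(w)=E\left[\frac{\Phi_j}{1+w\Phi_j}\right],\qquad w>0. \tag{2}$$

This function is continuous and falls strictly from $\phi_j$ to $0$. For $0<r<\phi_j$ let $w_j(r)$ solve $G_j(w)=r$, and put $w_j(r)=0$ for $r\ge\phi_j$.

The equation $G_j(w)=r$ is the first-order condition for maximizing $E\log(1+w\Phi_j)-rw$. I therefore call $w_j(r)$ the *demand* for action $j$ at price $r$. An action that pays a single prize $x_j$ with chance $\pi_j$ has demand $\pi_j/r-1/x_j$ for $r<\phi_j$.

### B. Dynamics of Reweighted Strengths

Fix weights $a_j\ge0$, not all zero, and set

$$W_t=\sum_j a_jS_t(j),\qquad q_t(j)=\frac{a_jS_t(j)}{W_t}.$$

The vector $q_t$ depends only on $p_t$, so renormalization leaves it unchanged. If action $j$ is chosen and pays $\Phi$, then

$$q_{t+1}-q_t=\frac{a_j\Phi}{W_t+a_j\Phi}\,(e_j-q_t). \tag{3}$$

Action $j$ is chosen with probability $S_t(j)/C_t$, and for $a_j>0$,

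$$\frac{S_t(j)}{C_t}\,E\left[\frac{a_j\Phi_j}{W_t+a_j\Phi_j}\,\Big|\,\mathcal F_t\right]=\frac{q_t(j)}{C_t}\,G_j\!\left(\frac{a_j}{W_t}\right).$$

Summing over $j$, the share $q_t(B)$ of any set $B$ of actions satisfies

$$E[q_{t+1}(B)-q_t(B)\mid\mathcal F_t]=\frac1{C_t}\sum_{i\in B}\sum_{j\notin B}q_t(i)q_t(j)\left[G_i\!\left(\frac{a_i}{W_t}\right)-G_j\!\left(\frac{a_j}{W_t}\right)\right], \tag{4}$$

where actions of weight zero are omitted.

With unit weights, (4) is the usual replicator form of the expected motion. But it holds exactly for *every* choice of weights. The rule enters the brackets only through the single number $W_t$, which is why all rules can be treated at once.[2]

### C. The Range of Long-Run Choice

Choose a price $0<r<\min_j\phi_j$. Define the *price rule* by

$$C_t=\Big(\sum_j w_j(r)\,p_t(j)\Big)^{-1}. \tag{5}$$

With demands as weights this keeps $W_t=1$, and every bracket in (4) vanishes. The long-run choice then has the form studied by Luce (1959).

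**Theorem 1.** *The price rule is decisive, and*

$$L_i=\frac{b_iw_i(r)}{\sum_jb_jw_j(r)}.$$

Might some more elaborate rule, changing scale as the history unfolds, reach outcomes that no price can? With two actions, price rules already come arbitrarily close to every outcome of a decisive rule. Let

$$K_{ij}=\sup\left\{\frac{w_i(r)}{w_j(r)}:\ 0<r<\min(\phi_i,\phi_j)\right\}\in(0,\infty].$$

**Theorem 2.** *Every rule satisfies the upper bound, and every decisive rule the lower bound, in*

$$\frac{b_i}{b_i+\sum_{j\ne i}K_{ji}\,b_j}\ \le\ L_i\ \le\ \frac{b_i}{b_i+\sum_{j\ne i}b_j/K_{ij}}. \tag{6}$$

*For $N=2$ neither bound can be improved, and every value strictly between them is attained by a price rule.*

For larger $N$, a bound in (6) is sharp whenever one sequence of prices below $\min_j\phi_j$ approaches all the suprema in it. Suppose, for instance, that each action has a single prize and $i$ has the highest mean. Then $K_{ji}=\pi_j/\pi_i$ for every $j$, approached as $r\to0$. The infimum of $L_i$ over decisive rules is thus $b_i\pi_i/\sum_jb_j\pi_j$.

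**Example.** Table 1 gives the range for five problems with $b=(\frac12,\frac12)$. The first is one of the experiments in Arthur's calibration, and the fourth is patterned on his oil-drilling illustration. In the second, $Z$ is a standard Cauchy variable.

| Action 1 | Action 2 | Range of $w_1/w_2$ | Range of $L_1$ |
|---|---|---|---|
| 1 with chance .8 | 1 with chance .4 | 2 to ∞ | 2/3 to 1 |
| $Z^2$ with chance .8 | $Z^2$ with chance .4 | 2 to 4 | 2/3 to 4/5 |
| 10 for sure | 5 or 15, equally likely | 1 to 5/4 | 1/2 to 5/9 |
| 500 with chance .05 | 10 for sure | 1/20 to ∞ | 1/21 to 1 |
| 500 with chance .02 | 10 for sure | 1/50 | 1/51 |

*Table 1. Lock-in probabilities over all decisive rules.*[3]

In the second row no rule can push the error rate below one in five, although action 1 pays the same prize twice as often. In the last row the designer has no influence at all. The next theorem lists every problem of this last kind.

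**Theorem 3.** *All decisive rules give the same lock-in probabilities if and only if there are constants $v_j>0$ such that the measure $v_j^{-1}P(v_j\Phi_j\in\cdot\,)$ on $(0,\infty)$ does not depend on $j$. In that case*

$$L_i=\frac{b_iv_i}{\sum_jb_jv_j},$$

*and every rule with $\sum_t(1+C_t)^{-2}=\infty$ almost surely is decisive.*

The condition says that the actions differ only by multiplying prizes by some factor and dividing their chances by the same factor. Single-prize lotteries with equal means are the simplest case. From equal priors, the agent ends up with each of them in proportion to *how often it pays*. This is exact for every $C$ and every $\nu\le\frac12$.[4]

---

[2] Bounding an absorption probability by a function of $p_t$ that is a sub- or supermartingale is Norman's (1968) method. He used exponential functions. The contribution here is the linear-fractional family $q_t$, which gives bounds that can be attained.

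[3] Rows 1, 4 and 5 follow from the single-prize demand. In row 2, $E[1/(1+wZ^2)]=1/(1+\sqrt w)$ gives $G_j(w)=\pi_j/(w+\sqrt w)$. Writing $w_1/w_2=k^2$, we get $\sqrt{w_2}=(2-k)/(k^2-2)$, so $k$ ranges over $(\sqrt2,2)$. In row 3, with payoffs measured in tens, $w_1/w_2=(5+3w_2)/(4+3w_2)$.

[4] That reinforcement learners tend to avoid risk is well known; see March (1996) and Oyarzun and Sarin (2013). Lamberton, Pagès and Tarrès (2004) give the case of two identical unit-prize actions, where $L_i=b_i$. For a related two-type population process with asymmetric jumps, González Casanova, Kurt and Pérez (2023) obtain a semi-explicit fixation probability.

## 3. FIXED AGAINST ENDOGENOUS RENORMALIZATION

Arthur's calibrated agent holds $C$ fixed. How much does this give up? With two actions, the best endogenous rules multiply the prior odds on action 1 by as much as $K_{12}$. It turns out that when $K_{12}>1$, a well-chosen constant secures any factor below $\sqrt{K_{12}}$.

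**Theorem 4.** (a) *Suppose $0<r<\phi_1$, $K\ge1$, and $w_1(r)\ge K^2w_j(r)$ for all $j\ne1$. Then the constant rule $C=K/w_1(r)$ gives*

$$L_1\ge\frac{Kb_1}{Kb_1+1-b_1}.$$

(b) *The square root cannot be replaced by a higher power. For every $\theta>\frac12$ there are a constant $\kappa>0$ and two-action problems, with $b=(\frac12,\frac12)$ and $K_{12}$ finite but arbitrarily large, in which every constant rule has $L_2\ge\kappa K_{12}^{-\theta}$.*

So if the best constant multiplies the odds a hundredfold, making $C$ endogenous can multiply them at most ten-thousandfold. In some problems essentially this whole gain in the exponent is available.

Part (a) also gives an error bound for Arthur's own algorithm that needs no moment beyond the first. Suppose action 1 has the strictly highest mean, and let $\phi'$ be the next highest. At the price $\phi'$ all other demands vanish. Hence every $C\ge1/w_1(\phi')$ gives

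$$1-L_1\le\frac{1-b_1}{b_1\,C\,w_1(\phi')}.$$

## 4. CERTAINTY, JACKPOTS, AND SLOW LEARNING

When can the designer be sure of the outcome? For this purpose endogeneity gives no advantage.

**Theorem 5.** *For two actions the following are equivalent:*

(i) *$K_{12}=\infty$.*

(ii) *Some rule has $L_1=1$.*

(iii) *Constant rules bring $L_1$ arbitrarily close to one.*

(iv) *Some nondecreasing sequence $C_t$, fixed in advance, has $L_1=1$.*

*Suppose in particular that both actions offer the same random prize $X$, with chances $\pi_1>\pi_2>0$. Then these conditions hold if and only if*

$$\liminf_{x\to\infty}\frac{x\,P(X>x)}{E\min(X,x)}=0. \tag{7}$$

Every prize with a finite mean satisfies (7). So does the St. Petersburg prize, whose mean is infinite. A prize with tail $x^{-\alpha}$, $\alpha<1$, does not, and then every rule faces the same positive floor on its chance of failure. The reason is that raising the total only changes which jackpots matter. At every scale, payoffs large enough to overturn the agent's strengths contribute a fixed fraction of the expected motion.[5]

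Where, then, does a very slow learner end up? With power tails, or with tied means, the answer is again a Luce rule.

**Theorem 6.** *Suppose one of the following holds:*

(a) *$P(\Phi_j>x)\sim c_jx^{-\alpha}$ for all $j$, with $c_j>0$ and $0<\alpha<1$.*

(b) *The same with $1<\alpha<2$, and all means are equal.*

(c) *All means are equal and $c_j=E\Phi_j^2<\infty$; in this case put $\alpha=2$.*

*Then as $C\to\infty$, uniformly over decisive rules that keep $C_t\ge C$ for all $t$,*

$$L_i\ \longrightarrow\ \frac{b_i\,c_i^{1/(1-\alpha)}}{\sum_j b_j\,c_j^{1/(1-\alpha)}}.$$

The exponent changes sign at $\alpha=1$. Below one, more frequent jackpots attract the agent. Above one, with means held equal, they repel it.[6]

---

[5] With a limit in place of the lower limit, (7) is the classical condition for a weak law of large numbers for positive variables (Feller, 1971, Chapter VII). There is no conflict with Oyarzun and Ruf (2014), who obtain optimality by multiplying every step by a small factor. Renormalization cannot do that, since a large enough prize carries $p_t$ almost to a vertex whatever $C_t$ may be.

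[6] For constant $C$, case (c) is the counterpart of Gillespie's (1974) selection against variance in offspring number. The exponent in (a) and (b) is the one suggested by a race between stable branching processes, whose relation to frequency processes is developed by Birkner et al. (2005). The proof here uses neither, and covers all schedules together.

## 5. CONCLUSIONS

For two actions, the long-run effect of renormalization can be read from two demand curves. Their ratio gives the range of lock-in odds. The range collapses to a point when the curves are proportional, and it reaches certainty when the ratio is unbounded. Two limitations should be noted. The rules that attain the bounds use knowledge of the payoff distributions, although the bounds apply to all rules. And for three or more actions I have the exact range only in special cases; in general I have only the bounds (6) and the outcomes of Theorem 1.

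The results also bear on calibration. In the problems of Theorem 3, the expected reweighted share $Eq_t(i)$ stays constant from the first trial on, whatever rule each subject follows. Such problems therefore test reinforcement in proportion to payoff without any fitting of $C$ or $\nu$. If human subjects fail that test, no change in the renormalization can repair the model.

## APPENDIX

By (4), $q_t(B)$ is a submartingale if all the brackets are nonnegative, and a supermartingale if all are nonpositive. I begin with two lemmas. The letter $\kappa$ denotes positive constants that may change from line to line.

**Lemma 1.** *Suppose all weights are positive, $q_t(B)$ is a submartingale, and $\sum_t(1+C_t)^{-2}=\infty$ almost surely. Then $p_t(B)$ converges to $0$ or $1$ almost surely.*

*Proof.* The bounded submartingale $Q_t=q_t(B)$ converges. Since $Q_t\ge0$,

$$E(Q_{t+1}-Q_t)^2\le EQ_{t+1}^2-EQ_t^2.$$

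Hence $\sum_tE[(Q_{t+1}-Q_t)^2\mid\mathcal F_t]$ is almost surely finite.

Let $\rho=\min_j a_j/\max_j a_j$. By (3), when an action in $B$ pays $\Phi$, the share $Q_t$ rises by at least $(1-Q_t)\min(1,\rho\Phi)/(1+C_t)$. Also $p_t(B)\ge\rho Q_t$. The $t$th term of the sum is therefore at least

$$\kappa\,Q_t(1-Q_t)^2(1+C_t)^{-2}.$$

So the limit of $Q_t$ is $0$ or $1$. The weights being positive, $p_t(B)$ has the same limit. ◊

It follows that constant rules are decisive. Take unit weights and rank the actions by $G_j(1/C)$. For each $k$, the total probability of the top $k$ actions is a submartingale, and so tends to $0$ or $1$. Thus $p_t$ tends to a vertex.

**Lemma 2.** (i) *The ratio $w_i(r)/w_j(r)$ is continuous on $(0,\min(\phi_i,\phi_j))$ and has a finite positive limit as $r\to0$.*

(ii) *If $\phi_i<\phi_j$, then $K_{ij}<\infty$.*

(iii) *For $0<K<\infty$, we have $K_{ij}\le K$ if and only if $G_i(Kw)\le G_j(w)$ for all $w>0$.*

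*Proof.* Each $w_j$ is continuous. As $w\to\infty$ we have $wG_j(w)\to P(\Phi_j>0)$, so $rw_j(r)\to P(\Phi_j>0)$ as $r\to0$. This proves (i). If $\phi_i<\phi_j$, the ratio tends to zero as $r\uparrow\phi_i$, which together with (i) gives (ii).

For (iii), suppose $K_{ij}\le K$ and put $r=G_j(w)$. If $r\ge\phi_i$, the inequality is immediate. Otherwise $w_i(r)\le Kw_j(r)=Kw$, so $G_i(Kw)\le r$. Conversely, taking $w=w_j(r)$ in the inequality gives $w_i(r)\le Kw_j(r)$. ◊

**Proof of Theorem 1.** Take $a_j=w_j(r)$. Under (5), $W_t=1$ and $G_j(a_j/W_t)=r$ for every $j$, so each $q_t(i)$ is a martingale. The totals are bounded by $1/\min_jw_j(r)$, so Lemma 1 shows that $p_t$ tends to a vertex. Bounded convergence gives $L_i=E\lim_t q_t(i)=q_1(i)$. ◊

**Proof of Theorem 2.** For the upper bound take $a_i=1$ and $a_j=1/K_{ij}$ for $j\ne i$. Whenever $a_j>0$, Lemma 2(iii) gives

$$G_i(1/W_t)\le G_j(a_j/W_t).$$

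So $q_t(i)$ is a supermartingale under every rule. It tends to one when $p_t\to e_i$. Hence $L_i\le q_1(i)$, which is the upper bound.

The lower bound is zero unless all $K_{ji}$ are finite. If they are, take $a_i=1$ and $a_j=K_{ji}$. Lemma 2(iii) now makes $q_t(i)$ a submartingale. Under a decisive rule its limit is the indicator of $\{p_t\to e_i\}$, so $L_i\ge q_1(i)$.

For $N=2$, the continuous function $w_1/w_2$ has supremum $K_{12}$ and infimum $1/K_{21}$, and takes every value strictly between them. Theorem 1 completes the proof. ◊

Next I characterize the problems in which the rule is irrelevant.

**Proof of Theorem 3.** Given positive constants $v_j$, let $m_j$ be the measure $v_j^{-1}P(v_j\Phi_j\in\cdot\,)$ on $(0,\infty)$. Then

$$G_j(v_ju)=\int\frac{m_j(dy)}{u+1/y},\qquad u>0. \tag{8}$$

Suppose the $m_j$ coincide, and take $a_j=v_j$. By (8) all brackets in (4) vanish, so $q_t$ is a martingale under every rule. Every decisive rule then has $L_i=q_1(i)$, and Lemma 1 gives the last assertion of the theorem.

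Conversely, suppose all decisive rules agree. By Theorem 1, the ratios $v_j=w_j(r)/w_1(r)$ do not depend on $r<\min_k\phi_k$. Hence $G_j(v_ju)=G_1(u)$ for all large $u$. By analyticity this holds for all $u>0$. The right side of (8) is the Stieltjes transform of the image of the finite measure $m_j$ under $y\mapsto1/y$, and so determines $m_j$. Thus the $m_j$ coincide. ◊

I now turn to fixed totals.

**Proof of Theorem 4.** (a) Take $a_1=K$ and $a_j=1$ for $j\ne1$. Then $C\le W_t\le KC$, so

$$\frac{a_1}{W_t}\le\frac KC=w_1(r),\qquad \frac{a_j}{W_t}\ge\frac1{KC}=\frac{w_1(r)}{K^2}\ge w_j(r).$$

Hence $G_1(a_1/W_t)\ge r\ge G_j(a_j/W_t)$, and $q_t(1)$ is a submartingale. The rule is decisive, so $L_1\ge q_1(1)$.

(b) It is enough to treat $\frac12<\theta<1$. Put $\alpha=1/(2-2\theta)>1$. Let $X\ge1$ have tail $P(X>x)=x^{-\alpha}$ for $x\ge1$, and mean $\mu$. Action 1 pays $m=\mu+2$ for sure. Action 2 pays $X$, plus a bonus $\delta^{-3}$ with independent small probability $\delta$. The constants $\kappa$ below depend only on $\theta$.

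For small $\delta$ we have $\phi_2>\phi_1$, so $K_{12}$ is finite by Lemma 2(ii). Also $G_2(w)\le\mu+\delta/w$, which gives $w_2(\mu+1)\le\delta$. Since $w_1(\mu+1)$ is positive and does not depend on $\delta$, we get $K_{12}\ge\kappa/\delta$. It therefore suffices to show that $L_2\ge\kappa\delta^\theta$ for every constant $C$.

Each choice of action 2 multiplies $p_t(1)$ by at most $C/(C+1)$. So from a state with $p_t(1)=x$, the probability that action 2 is chosen forever, and hence locks in, is at least

$$\prod_{n\ge0}\left(1-x\Big(\frac C{C+1}\Big)^n\right)\ge1-x(C+1). \tag{9}$$

There are three cases.

*Case $C\le1$.* With $x=\frac12$, the product in (9) is at least $\prod_{n\ge1}(1-2^{-n})>0$.

*Case $1<C\le\delta^{-3/2}/2$.* In each of the first $\lceil C\rceil$ trials,

$$p_t(2)\ge\tfrac12(1+m/C)^{-C}\ge\tfrac12e^{-m}.$$

Moreover, since $4C^2\le\delta^{-3}$,

$$\eta:=P(\Phi_2\ge4C^2)\ge\max\{(4C^2)^{-\alpha},\,\delta\}.$$

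So with probability at least $\kappa\min(1,C\eta)$, action 2 pays $4C^2$ or more in one of these trials. Immediately afterward the probability of action 1 is at most $1/(4C)$. By (9), action 2 then locks in with probability at least $\frac12$. Finally,

$$C\eta\ge\kappa\max\{C^{1-2\alpha},\,C\delta\}\ge\kappa\,\delta^{1-1/(2\alpha)}=\kappa\delta^\theta .$$

*Case $C>\delta^{-3/2}/2$.* For small $\delta$,

$$G_2(1/C)\ge\frac{\delta}{\delta^3+1/C}\ge\frac{\delta^{-1/2}}3>m>G_1(1/C).$$

So $p_t(2)$ is a submartingale, and $L_2\ge\frac12$. ◊

**Proof of Theorem 5.** By the upper bound in (6), each of (ii) and (iii) implies (i). Theorem 4(a) shows that (i) implies (iii), and clearly (iv) implies (ii). It remains to derive (iv) from (i).

By Lemma 2(i), prices along which $w_1/w_2\to\infty$ stay away from zero, so $w_1$ is bounded along them. Thus $K=\sqrt{w_1/w_2}$ and $C=K/w_1$ both tend to infinity. By the proof of Theorem 4(a), while such a constant $C$ is in force,

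$$Y_t=\frac{p_t(2)}{Kp_t(1)+p_t(2)}$$

is a supermartingale.

I build the schedule in blocks that start at fixed times $1=t_1<t_2<\cdots$. Suppose it is defined before $t_n$. Since $p_{t_n}(1)>0$ almost surely, there is $\delta_n>0$ with $P(p_{t_n}(1)<\delta_n)\le2^{-n}$. For block $n$ choose a pair $(K,C)$ as above, with $K\delta_n\ge2^n$ and with $C$ at least as large as in the previous block. Then $EY_{t_n}\le2\cdot2^{-n}$.

If this constant were kept forever, $p_t$ would tend to a vertex, and to $e_2$ with probability at most $2\cdot2^{-n}$. We can therefore choose $t_{n+1}>t_n$ so that

$$P\big(p_{t_{n+1}}(2)>4^{-(n+1)}\big)\le3\cdot2^{-n}.$$

Now suppose $p_{t_n}(2)\le4^{-n}$. Then $Y_{t_n}\le2\cdot4^{-n}/K$, while $Y_t\ge p_t(2)/K$ throughout block $n$. By the maximal inequality for nonnegative supermartingales, the conditional probability that $p_t(2)$ reaches $2^{-n}$ in this block is at most $2\cdot2^{-n}$. All these probabilities are summable in $n$, so the Borel–Cantelli lemma gives $p_t(2)\to0$ almost surely. This proves (iv).

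For the common prize, write $G_j=\pi_jG$, where $G(w)=E[X/(1+wX)]$. Let $M(x)=E\min(X,x)$, and let $\varepsilon(x)$ be the ratio in (7). The function $M$ is concave with right derivative $P(X>x)$, and

$$\tfrac12M(x)\le G(1/x)\le M(x). \tag{10}$$

Suppose (7) fails. Then $X$ is unbounded. Since $\varepsilon(x)\ge P(X>x)$, there is $\eta>0$ with $\varepsilon\ge\eta$ on all of $(0,\infty)$. Integrating $(\log M)'(x)\ge\eta/x$ gives $M(Kx)\ge K^\eta M(x)$ for $K\ge1$. By (10),

$$G(w)\ge\tfrac12K^\eta G(Kw).$$

Choose $K$ with $K^\eta\ge2\pi_1/\pi_2$. Then $G_1(Kw)\le G_2(w)$ for all $w$, so $K_{12}\le K$ by Lemma 2(iii).

Conversely, suppose $K_{12}\le K$ for some finite $K>1$. Lemma 2(iii) gives $G(w)\ge(\pi_1/\pi_2)G(Kw)$ for all $w$. Iterating, there is $A>1$ with $G(w)\ge4G(Aw)$ for all $w$. By (10) and concavity,

$$2M(x)\le M(Ax)\le M(x)+(A-1)\,x\,P(X>x).$$

Hence $\varepsilon\ge1/(A-1)$ everywhere, and (7) fails. ◊

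**Proof of Theorem 6.** We have

$$G_j(w)=\int_0^\infty P(\Phi_j>x)(1+wx)^{-2}\,dx .$$

In cases (a) and (b), $x^\alpha P(\Phi_j>x)$ is bounded. Substitute $x=s/w$ and let $w\to0$. Dominated convergence gives, in case (a),

$$G_j(w)\sim c_jw^{\alpha-1}\int_0^\infty s^{-\alpha}(1+s)^{-2}\,ds,$$

and in case (b), with $\phi$ the common mean,

$$\phi-G_j(w)\sim c_jw^{\alpha-1}\int_0^\infty s^{-\alpha}\big[1-(1+s)^{-2}\big]\,ds.$$

In case (c), $\phi-G_j(w)=wE[\Phi_j^2/(1+w\Phi_j)]\sim c_jw$.

Put $v_j=c_j^{1/(1-\alpha)}$, so that $c_jv_j^{\alpha-1}=1$. Fix $i$ and $0<\lambda<1$. In all three cases these asymptotics give

$$G_i(v_iu)\le G_j(\lambda v_ju)$$

for every $j\ne i$ and all sufficiently small $u$.

Take $a_i=v_i$ and $a_j=\lambda v_j$ for $j\ne i$. If $C_t\ge C$, then $u=1/W_t$ is at most $1/(\lambda C\min_jv_j)$. So for large $C$, the share $q_t(i)$ is a supermartingale under every such rule, and

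$$L_i\le\frac{b_iv_i}{b_iv_i+\lambda\sum_{j\ne i}b_jv_j}.$$

As $\lambda\uparrow1$ these upper bounds tend to the stated limits, which sum to one. Under a decisive rule the $L_i$ also sum to one, so the matching lower bounds follow, with the same uniformity. ◊
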